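# Minimax estimators of the signal to noise ratio for a regression with unknown oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based estimators of the mean of the squared regression function, and of the signal to noise ratio (SNR), fail when the function oscillates quickly. We find the minimax rates when the $n$ equally spaced function values satisfy an unknown linear recurrence of order $s$. This allows sums of $\lfloor s/2\rfloor$ sinusoids with arbitrary frequencies, damping and amplitudes. The errors are independent and centered, with a common unknown variance, bounded kurtosis and otherwise unknown laws.

For $2\le s\le(1-\varepsilon)n/2$, the minimax relative error for the error variance and for $1+SNR$ is of order $n^{-1/2}+s/\{n\log(e+s^2/n)\}$. One estimator attains it without knowing $s$. For $s\ge n/2$ no estimator is uniformly consistent. When $s$ is known we also find the exact rate for the root mean square of the function and, if the variance is known too, the exact order of the detection threshold. The main tool is a matrix version of the empirical characteristic function.

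*Keywords:* Error variance, Hankel matrix, linear recurrence, mean of the squared functions, minimax rate, SNR.

## 1. Introduction

We observe a regression on equally spaced design points,

$$Y_i=f(x_i)+W_i=f_i+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $\xi_i$ are independent, with $E\xi_i=0$, $E\xi_i^2=1$ and $E\xi_i^4\le\kappa$ for a fixed $\kappa\ge3$. Their laws and $\sigma>0$ are unknown. We identify $f$ with $(f_1,\dots,f_n)$. The targets are

$$Q=\frac1n\sum_{i=1}^nf_i^2,\qquad SNR=Q/\sigma^2 .$$

Park (2009) estimated $Q$ by $q_n-\hat\sigma^2$. Here $q_n=n^{-1}\sum Y_i^2$, and $\hat\sigma^2$ is the Tong and Wang (2005) refinement of the Rice (1984) estimator. In his simulations with $f(x)=5\sin(w\pi x)$, the bias is severe for a fast oscillation and a small sample. No choice of weights or bandwidth removes this defect. His estimator is $Y^TBY$ with $\operatorname{tr}B=0$. Computing the trace in a cosine basis shows that every such form has nonpositive expectation at some sinusoid, whatever its amplitude.

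A difference sequence removes the solutions of one recurrence chosen in advance. We let the recurrence be unknown, and put

$$\mathcal X_s=\Big\{f\in\mathbb R^n:\ \text{for some }(c_0,\dots,c_s)\ne0,\ \sum_{j=0}^sc_jf_{i+j}=0\ \ (1\le i\le n-s)\Big\}.$$

This class contains all exponential polynomials of total order $s$, with no separation of the frequencies and no bound on the amplitudes. A count of equations gives $\mathcal X_s=\mathbb R^n$ for $s\ge n/2$. We determine the minimax rate for the SNR for all $2\le s\le(1-\varepsilon)n/2$. In particular, it is uniformly estimable for $s=0.49n$, although $f$ is not.

The minimax theory for $\sigma^2$ in regression mostly concerns smooth means (Wang et al., 2008; for random designs, Aronow and Lopatto, 2026, and Dobriban et al., 2026). Pisarenko (1973) read the noise level of a harmonic signal from the small eigenvalues of a lag matrix. Juditsky and Nemirovski (2015) studied the detection of such signals. For unknown recurrences in Gaussian noise, Ostrovskii (2024) recovered $f$ with total squared error of order $\sigma^2s\log(en)\log^2(es)\log(en/s)$, and derived a test from his estimator. Our bounds have no logarithmic gaps, and for $s>\sqrt n$ the logarithm moves to the denominator.

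The closest sharp results concern vectors that are sparse in a known orthonormal basis (Cai and Jin, 2010; Collier et al., 2017; Comminges et al., 2021). We take our lower bounds from that theory, and our estimators are matrix analogues of its characteristic function and thresholding estimators. Those estimators act on coordinates, so they do not apply to $\mathcal X_s$. Also, the rates for sparse vectors deteriorate when the error law is unknown. Ours do not.

Section 2 defines the estimators and Section 3 gives their rates. Section 4 compares the regimes and treats two nonparametric classes. Section 5 lists some limitations. All proofs are in the Appendix.

## 2. The definition of the estimators

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|$ for the operator norm and $\mathbf i=\sqrt{-1}$. The vector $Z\sim N(0,I_n)$ is independent of the data. Fix $\varepsilon\in(0,1)$.

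### 2.1. A spectral statistic of the Hankel matrix

Let $m=\lceil n/2\rceil$ and

$$H(y)=m^{-1/2}(y_{j+k-1})_{j,k=1}^m=\sum_{i=1}^ny_iA_i .$$

Every Hankel matrix formed from consecutive entries of $f\in\mathcal X_s$ has rank at most $s$, because the shifts of $(c_0,\dots,c_s)$ are independent vectors in its kernel.

We count small eigenvalues with the function

$$K(x)=\frac{6(x-\sin x)}{x^3}=Ee^{\mathbf i\theta x},$$

where $\theta$ has density $\frac32(1-|t|)^2$ on $[-1,1]$, so that $E\theta^2=1/10$. It decreases on $[0,\infty)$, since $3\sin x\le x(2+\cos x)$ there. Moreover

$$0\le1-K(x)\le\min(1,x^2/20),\qquad K(x)\le12/x^2 .$$

For a trial variance $v\ge0$ and a bandwidth $b>0$, define

$$\Phi(v,b)=\frac1mE_Z\operatorname{tr}K\{H(Y+\mathbf i\sqrt v\,Z)/b\}. \tag{2.1}$$

This is real by the symmetry of $Z$. Cancelling Gaussian noise by adding imaginary noise is a device of Stefanski (1989). At $v=\sigma^2$ it restores, on average, the zero eigenvalues of $H(f)$.

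### 2.2. The estimators of the error variance, $Q$ and SNR

Put $\Phi_R(\ell)=\Phi(e^\ell,\sqrt{e^\ell/R})$. Let $\gamma>0$ be a small constant depending only on $\varepsilon$.

*Step 1.* Let $\tilde b=\inf\{b>0:\Phi(0,b)\ge\varepsilon/2\}$. If $\tilde b=0$, set $\hat\sigma=0$ and stop.

*Step 2.* Let $\ell_0$ be the smallest $\ell\in(\log n)^{-1}\mathbb Z$ such that $|\ell-2\log\tilde b|\le1/\gamma$ and $\Phi_{\gamma\log n}(\ell)\ge\varepsilon/2$. If there is none, let $\ell_0=2\log\tilde b$.

*Step 3.* Put

$$\delta_k=\frac{2^{-k}}{\gamma^2\log n},\qquad R_k=1+\gamma^3\log(n\delta_k^2),$$

and let $k_n$ be the first $k$ with $n\delta_k^2<1$. For $0\le k<k_n$, round $\ell_k$ to a nearest point $\ell_k'$ of $\delta_k\mathbb Z$, and set

$$\ell_{k+1}=\ell_k'+\Big[\,20\{1-\Phi_{R_k}(\ell_k')\}/R_k\Big]_{2\delta_k},$$

where $[\,\cdot\,]_a$ denotes truncation to $[-a,a]$.

The estimators are

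$$\hat\sigma^2=\exp(\ell_{k_n}),\qquad \hat Q=q_n-\hat\sigma^2,\qquad \widehat{SNR}=\hat Q/\hat\sigma^2,$$

with $\widehat{SNR}=0$ if $\hat\sigma=0$. They use neither $s$ nor $\kappa$.

### 2.3. The estimator of the amplitude

The amplitude is $\sqrt Q$. For $s>\sqrt n$ we estimate it by $\hat a_s=(\hat Q_+)^{1/2}$. For $s\le\sqrt n$ a weak signal can be measured more accurately, as follows.

Choose a power of two $M\in[(n+1)/3,\,2(n+1)/3]$. Let $\mathcal G$ consist of these linear maps of $y$:

- $(2p)^{-1/2}(y_{j+k-1})_{j,k\le p}$ for $p=1,2,4,\dots,M/2$;
- the same matrices for the reversed sequence;
- $M^{-1/2}(y_{j+k-1})_{j\le M,\,k\le n+1-M}$.

Fix an even $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi(x)\le x^2$, and $\chi(x)=x^2$ on $[-1,1]$. With $\lambda_j$ denoting singular values, put

$$\varphi_u(x)=x^2-u^2\chi(x/u),\qquad F_u(y)=\sum_{G\in\mathcal G}\sum_j\varphi_u\{\lambda_j(G(y))\}.$$

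Let $\tau^2=\Lambda\log(e+n/s^2)$, where $\Lambda$ is a large constant depending only on $\varepsilon$. Let $\hat u$ be $\tau\hat\sigma$ rounded up to an integer power of two. Define

$$S=F_{\hat u}(Y)-E_ZF_{\hat u}(\hat\sigma Z),\qquad \hat a_s=(S_+/n)^{1/2},$$

with $S=|Y|^2$ if $\hat\sigma=0$.

Both constructions rely on the following finite sample properties of (2.1). Let $d_s(f)$ be the Euclidean distance from $f$ to $\mathcal X_s$, and put

$$z=\frac{\sigma^2-v}{b^2},\qquad \Delta=\frac{s+d_s(f)^2/b^2}{m},\qquad \mu=\frac1mE\operatorname{tr}K\{H(f)/b+\sqrt z\,H(Z)\}.$$

The root $\sqrt z$ is imaginary when $z<0$.

**Theorem 2.1** In model (1.1), the following hold for every $f\in\mathbb R^n$, $v\ge0$ and $b>0$. The constant $C_0$ is absolute, and $C_\kappa$ depends only on $\kappa$.

1. $E\{\Phi(v,b)-\mu\}^2\le C_\kappa n^{-1}(1+\sigma/b)^6e^{2v/b^2}$.
2. If $z\ge0$, then $\mu\ge1-\Delta-z$.
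3. If $z>0$, then $\mu\le C_0z^{-1/4}$.
4. If $|z|\le1$, then $|\mu-1+z/20|\le C_0(\Delta+z^2)$.

## 3. Asymptotic results

Define

$$L_s=\log(e+s^2/n),\qquad \psi_s=\frac1{\sqrt n}+\frac{s}{nL_s},\qquad \rho_s=\frac{s\log(e+n/s^2)}{L_s}.$$

The relative loss of an estimator $T$ of the SNR is

$$\mathcal L(T)=\min\{1,\ |T-SNR|/(1+SNR)\}.$$

From now on $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $\varepsilon$ and $\kappa$.

**Theorem 3.1** Assume (1.1), $1\le s\le(1-\varepsilon)n/2$ and $d_s(f)^2\le\sigma^2s/L_s$. Then

$$E|\hat\sigma^2/\sigma^2-1|\le C\psi_s,\qquad E\mathcal L(\widehat{SNR})\le C\psi_s,\qquad E|\hat Q-Q|\le2\sigma\sqrt{Q/n}+C\sigma^2\psi_s .$$

**Theorem 3.2** Assume (1.1), $1\le s\le(1-\varepsilon)n/2$ and $f\in\mathcal X_s$. Then

$$E(\hat a_s-\sqrt Q)^2\le C\sigma^2\rho_s/n .$$

The rates for $\sigma^2$, the SNR and the amplitude cannot be improved, even if the errors are known to be Gaussian.

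**Theorem 3.3** Let the errors be Gaussian and $2\le s<n/2$. With infima over all estimators, and suprema over $f\in\mathcal X_s$ and $\sigma>0$,

$$\inf_T\sup E|T/\sigma^2-1|\ge c\psi_s,\qquad \inf_T\sup E\mathcal L(T)\ge c\psi_s,\qquad \inf_T\sup\frac{E(T-\sqrt Q)^2}{\sigma^2}\ge\frac{c\rho_s}n .$$

For $s\ge n/2$ all three minimax risks are at least $c$.

**Corollary 3.4** In model (1.1), let $\sigma$ and $2\le s<n$ be known. Consider testing $f=0$ against $f\in\mathcal X_s$ with $SNR\ge t$. The infimum of the $t$ for which some test has maximal error probabilities summing to at most $1/2$ is of exact order

$$\frac sn\log\Big(1+\frac{\sqrt n}s\Big).$$

## 4. A comparative study

Table 4.1 evaluates these rates in the main regimes.

**Table 4.1** Minimax orders

| Order $s$ | Relative error for $\sigma^2$ and $1+SNR$ | $n\,MSE/\sigma^2$ for $\sqrt Q$ | Detectable $n\,SNR$ ($\sigma$ known) |
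|---|---|---|---|
| $n^a$, $0<a<1/2$ | $n^{-1/2}$ | $s\log n$ | $s\log n$ |
| $\sqrt n$ | $n^{-1/2}$ | $\sqrt n$ | $\sqrt n$ |
| $n^a$, $1/2<a<1$ | $s/(n\log n)$ | $s/\log n$ | $\sqrt n$ |
| $an$, $0<a<1/2$ | $1/\log n$ | $n/\log n$ | $\sqrt n$ |

Theorem 3.1 also covers infinite-dimensional classes. In the two examples below, $\sigma$ is fixed and $x_i\in[0,1]$.

First let $f(x)=\sum_{j=1}^qg_j(x)\cos(\omega_jx+\beta_j)$, with $q$ fixed and the $g_j$ in a fixed Hölder ball of exponent $1/2$. Approximating each $g_j$ by a polynomial of degree less than $k$ gives $d_{2qk}(f)^2=O(n/k)$.

Next let $f(x)=\int\cos(\omega x+\beta)\,\pi(d\omega,d\beta)$, where $\pi$ has bounded total variation. Averaging $k$ sinusoids drawn independently from the normalized measure $|\pi|$, with the appropriate signs and scale, gives $d_{2k}(f)^2=O(n/k)$.

In both cases we take $k$ to be a large multiple of $\sqrt n$. Then $Q$, $\sigma^2$ and the SNR are estimated at the rate $n^{-1/2}$, uniformly over all real frequencies, which may depend on $n$.

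## 5. Discussion

Two features of the Hankel matrix drive the results. Its rank is at most $s$ whatever the frequencies and amplitudes are. Each observation enters it through a matrix of norm at most $m^{-1/2}$, so the shape of the error law has little effect on its spectrum.

We have not optimized the constants, and make no claim about small samples. The estimator $\hat a_s$ requires $s$. The range where $n/2-s$ is positive but $o(n)$ remains open, as do unequally spaced designs.

## APPENDIX

### *Proof*

We rescale so that $\sigma=1$. This changes only the position of the deterministic grids, which is never used.

*Matrix facts.* The $A_i$ are symmetric and have disjoint supports, and

$$\sum_iA_i^2=I,\qquad \|A_i\|\le m^{-1/2},\qquad \|H(y)\|_2\le|y|,\qquad \sum_i|\operatorname{tr}A_iX|^2\le\|X\|_2^2 . \tag{A.1}$$

If $X_0$ has rank at most $s$, the Eckart–Young theorem gives

$$\sum_j\min\{1,\lambda_j(X)^2\}\le s+\|X-X_0\|_2^2 . \tag{A.2}$$

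For real symmetric $P,B$, for $1\le p\le\infty$ and for real $r$,

$$\|e^{\mathbf iP+B}\|_p\le\|e^B\|_p,\qquad E\operatorname{tr}e^{rH(Z)}\le\operatorname{tr}e^{r^2\sum A_i^2/2}=me^{r^2/2}. \tag{A.3}$$

The first inequality is Theorem IX.3.1 of Bhatia (1997). The second is the Gaussian trace inequality of Oliveira (2010).

By Duhamel's formula, the $k$th derivative of $e^X$ in the directions $E_1,\dots,E_k$ is an average of the products

$$e^{t_0X}E_{\pi(1)}e^{t_1X}\cdots E_{\pi(k)}e^{t_kX} \tag{A.4}$$

over permutations $\pi$ and over $t_j\ge0$ with $\sum t_j=1$.

*Variance (Theorem 2.1, part 1).* Put $R=v/b^2$. Then $\Phi(v,b)=\Psi(\xi)$, where

$$\Psi(w)=m^{-1}E_{\theta,Z}\operatorname{tr}e^X,\qquad X=\mathbf i\theta H(f+w)/b+B,\qquad B=-\theta\sqrt R\,H(Z).$$

Apply Hölder's inequality to (A.4) with exponents $1/t_j$. By (A.3), $\|e^{t_jX}\|_{1/t_j}\le(\operatorname{tr}e^B)^{t_j}$. We also have $\partial_i\operatorname{tr}e^X=\mathbf i\theta b^{-1}\operatorname{tr}A_ie^X$. With (A.1) and (A.3), these facts give, for every $w$,

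$$|\partial_i^k\Psi|\le b^{-k}m^{-k/2}e^{R/2},\qquad |\nabla\Psi|^2\le b^{-2}m^{-1}e^{2R}. \tag{A.5}$$

Let $\xi^i$ be $\xi$ with its $i$th coordinate set to zero, and put $\eta=b^{-2}m^{-1}e^{R/2}$. Then

$$|\Psi(\xi)-\Psi(\xi^i)|\le|\xi_i||\partial_i\Psi(\xi^i)|+\eta\xi_i^2,\qquad |\partial_i\Psi(\xi^i)|\le|\partial_i\Psi(\xi)|+\eta|\xi_i| .$$

Since $\xi_i$ and $\xi^i$ are independent, the Efron–Stein inequality yields

$$\operatorname{var}\Psi(\xi)\le\sum_iE\{\Psi(\xi)-\Psi(\xi^i)\}^2\le C_\kappa(b^{-2}+b^{-4})e^{2R}/n .$$

Let $Z'$ be an independent copy of $Z$. Replace the $\xi_i$ by the $Z_i'$ one at a time, as in Lindeberg's method (Chatterjee, 2006). The first two moments agree, so (A.5) with $k=3$ gives

$$|E\Psi(\xi)-E\Psi(Z')|\le C_\kappa b^{-3}e^{R/2}n^{-1/2}.$$

Finally, $Z_i'+\mathbf i\sqrt vZ_i$ has the same moments as $\sqrt{1-v}\,Z_i$, because their moment generating functions agree. The power series of $y\mapsto\operatorname{tr}K\{H(f+y)/b\}$ is absolutely dominated by an exponential of $\sum|y_i|$. We may therefore integrate it term by term, and $E\Psi(Z')=\mu$. $\square$

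*Bias (Theorem 2.1, parts 2–4).* Write $f=f^0+g$ with $f^0\in\mathcal X_s$ and $|g|=d_s(f)$. For $z\ge0$, (A.2) gives

$$m(1-\mu)\le s+E\|H(g)/b+\sqrt zH(Z)\|_2^2\le m(\Delta+z).$$

This proves part 2.

Part 3 needs a bound on the density of eigenvalues, in the spirit of Wegner (1981), that is uniform in $f$. Let $X=H(f)/b+\sqrt zH(Z)$ have eigenvalues $\alpha_a$ and real orthonormal eigenvectors $u_a$. For $x>0$, let $J=\{a:|\alpha_a|\le x\}$ and $N=|J|$. The sequence $(u_a^TA_iu_{a'})_i$ is $m^{-1/2}$ times the convolution of $u_a$ and $u_{a'}$. Writing $\hat u_a$ for the Fourier transform, Parseval's identity and Jensen's inequality give

$$\sum_i\sum_{a,a'\in J}(u_a^TA_iu_{a'})^2=\frac1m\int_0^{2\pi}\Big(\sum_{a\in J}|\hat u_a(\omega)|^2\Big)^2\frac{d\omega}{2\pi}\ge\frac{N^2}m .$$

Take $h(y)=x\log\cosh(y/x)$. It is convex, $|h'|\le1$, and $h''\ge1/(3x)$ on $[-x,x]$. The Laplacian of $\operatorname{tr}h(X)$ with respect to $Z$ is

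$$z\sum_i\sum_{a,a'}\frac{h'(\alpha_a)-h'(\alpha_{a'})}{\alpha_a-\alpha_{a'}}(u_a^TA_iu_{a'})^2\ge\frac{zN^2}{3xm},$$

where the quotient means $h''$ at equal arguments. By Gaussian integration by parts, its expectation equals

$$\sqrt z\,E\operatorname{tr}\{H(Z)h'(X)\}\le\sqrt{zm}\,E\|H(Z)\|_2\le m\sqrt z .$$

Hence $EN/m\le(3x)^{1/2}z^{-1/4}$. Integrating against $-K'(x)\,dx$ on $(0,\infty)$ proves part 3, since $K(x)\le\min(1,12/x^2)$.

For part 4, fix $\theta$. Put $P=\theta H(f)/b$ and

$$\Gamma(a)=m^{-1}E\operatorname{tr}\exp\{\mathbf iP+\mathbf iaH(Z)\},\qquad a\in\mathbb C .$$

This function is even and entire, and $|\Gamma(a)|\le e^{|a|^2/2}$ by (A.3). Cauchy's estimates give $\Gamma(a)=\Gamma_0+\Gamma_1a^2+O(|a|^4)$ for $|a|\le1$, with an absolute constant. By (A.2),

$$E_\theta\Gamma_0=m^{-1}\operatorname{tr}K\{H(f)/b\}\in[1-\Delta,1].$$

By (A.4), $\Gamma_1$ is an average over $t\in[0,1]$ of

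$$-\frac1{2m}\sum_i\operatorname{tr}\big(A_ie^{\mathbf itP}A_ie^{\mathbf i(1-t)P}\big).$$

Again by (A.2), $\|e^{\mathbf itP}-I\|_1\le\sqrt m\,\|e^{\mathbf itP}-I\|_2\le2m\sqrt\Delta$. Then (A.1) and $n\le2m$ give $|\Gamma_1+1/2|\le4\sqrt\Delta$. Therefore

$$\mu=E_\theta\Gamma(\theta\sqrt z)=1-z/20+O(\Delta+|z|\sqrt\Delta+z^2),$$

which proves part 4. $\square$

*Asymptotic risk (Theorem 3.1).* The true log variance is $0$, and $|g|^2\le s/L_s\le s\le(1-\varepsilon)m$.

Consider Step 1. By (A.2), $\Phi(0,b)\ge\varepsilon-|g+\xi|^2/(mb^2)$. Thus

$$\tilde b^2\le2|g+\xi|^2/(\varepsilon m).$$

This is at most $18/\varepsilon$ when $|\xi|^2\le2n$, an event of probability at least $1-\kappa/n$.

Choose $b_*$ with $C_0b_*^{1/2}=\varepsilon/4$. By parts 1 and 3 of Theorem 2.1, $\Phi(0,b_*)<\varepsilon/2$ with probability at least $1-C/n$. In that case $\tilde b\ge b_*$, because $\Phi(0,\cdot)$ is nondecreasing.

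For small $\gamma$, the event $\Omega=\{|2\log\tilde b|\le1/\gamma-1\}$ therefore has $P(\Omega^c)\le C/n$. In all cases $|\ell_{k+1}-\ell_k|\le\frac52\delta_k$, so

$$|\ell_{k_n}-\ell_k|\le5\delta_k . \tag{A.6}$$

It follows that $\hat\sigma^2\le C\tilde b^2\le C(1+|\xi|^2/n)$. Since $E(|\xi|^2/n-2)_+\le\kappa/n$, we obtain

$$|\log\hat\sigma^2|\le3/\gamma\ \text{ on }\Omega,\qquad E\big[(1+\hat\sigma^2+|\xi|^2/n)1_{\Omega^c}\big]\le C/n . \tag{A.7}$$

For deterministic $|\ell|\le2/\gamma$, the statistic $\Phi_R(\ell)$ has

$$z=R(e^{-\ell}-1),\qquad \Delta=\frac{s+Re^{-\ell}|g|^2}m,\qquad E\{\Phi_R(\ell)-\mu\}^2\le\frac{Ce^{3R}}n . \tag{A.8}$$

Consider Step 2, where $R=\gamma\log n$. Separating the cases $s\le n^{3/4}$ and $s>n^{3/4}$ shows that $s/L_s\le2m/\log n$ for large $n$. At the largest nonpositive grid point, $0\le z\le2\gamma$ and $\Delta\le1-\varepsilon+4\gamma$. Part 2 gives $\mu\ge3\varepsilon/4$ there if $\gamma$ is small. At grid points $\ell\le-\delta_0$ we have $z\ge1/\gamma$, so part 3 gives $\mu\le\varepsilon/4$.

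On $\Omega$, the search interval contains the first of these points and lies in $[-2/\gamma,2/\gamma]$. Apply (A.8) and Chebyshev's inequality at the $O(\log n)$ grid points of that range. For small $\gamma$,

$$P(\Omega,\ |\ell_0|>\delta_0)\le Cn^{3\gamma-1}\log n\le Cn^{-3/4}. \tag{A.9}$$

Consider Step 3. For large $n$ and $k<k_n$ we have $R_k\ge1$ and $R_k\delta_k\le2\gamma$. Suppose that $|\ell_k|\le\delta_k$. Then $\ell_k'$ is one of at most four deterministic points $\ell$ with $|\ell|\le\frac32\delta_k$. At these points part 4 gives

$$\Big|\frac{20(1-\mu)}{R_k}+\ell\Big|\le C'\Big(\gamma\delta_k+\frac s{nR_k}+\frac s{nL_s}\Big), \tag{A.10}$$

with $C'$ absolute. We take $\gamma\le1/(8C')$.

If $\delta_k\ge\psi_s$, then $n\delta_k^2\ge1+s^2/(nL_s^2)$, which implies $R_k\ge cL_s$. Hence there is a constant $C_1\ge1$ such that the right side of (A.10) is at most $\delta_k/4$ whenever $\delta_k\ge C_1\psi_s$.

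By (A.8), the bound $20|\Phi_{R_k}(\ell)-\mu|/R_k\le\delta_k/4$ holds at all these points, except with probability $C(n\delta_k^2)^{-3/4}$. Truncation can only move the correction closer to $-\ell$. For $\delta_k\ge C_1\psi_s$ we conclude that

$$P(|\ell_k|\le\delta_k,\ |\ell_{k+1}|>\delta_{k+1})\le C(n\delta_k^2)^{-3/4}.$$

Let $k_*\le k_n$ be the first $k$ with $\delta_k<C_1\psi_s$. Splitting according to the first failure before $k_*$, and using (A.6), we get

$$E\big[|\ell_{k_n}|\,1\{|\ell_0|\le\delta_0\}\big]\le6\delta_{k_*}+C\sum_{k<k_*}\delta_k(n\delta_k^2)^{-3/4}\le C\psi_s .$$

The last sum is geometric, and is $O(n^{-1/2})$ because $\delta_k\ge n^{-1/2}$ in it. Together with (A.7) and (A.9), this gives $E|\hat\sigma^2-1|\le C\psi_s$.

Next,

$$E|q_n-Q-1|\le2\sqrt{Q/n}+\sqrt{\kappa/n}\le C(1+Q)n^{-1/2}, \tag{A.11}$$

which gives the bound for $\hat Q$. For the SNR, apply

$$\min(1,|x/y-1|)\le2|x-1|+2\min(1,|y-1|) \tag{A.12}$$

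with $x=q_n/(1+Q)$ and $y=\hat\sigma^2$. The left side is read as $1$ if $y=0$. $\square$

*The family $\mathcal G$.* We claim that

$$\sum_{G\in\mathcal G}\|G(y)\|_2^2=|y|^2\quad(y\in\mathbb R^n),\qquad \sum_{G\in\mathcal G}\|G(f)\|_1\le C\sqrt s\,|f|\quad(f\in\mathcal X_s). \tag{A.13}$$

In the left matrix of size $p$, the weight of $y_i^2$ is $\min(i/p,1)-\min(i/(2p),1)$. These weights telescope to $1-\min(i/M,1)$. With $i'=n+1-i$, the reversed matrices contribute $1-\min(i'/M,1)$. The last matrix contributes $\min(i/M,1)+\min(i'/M,1)-1$. This proves the identity.

The inequality uses a weighted Hankel matrix, as in the theory of rational approximation (Peller, 2003). Let $X=(f_{j+k-1})_{j,k\le M/2}$. Split it into blocks $X_{aa'}$ along the index sets $(2^{a-1},2^a]$, $a\ge0$. Let $D$ be diagonal, with the value $2^{-a/4}$ on the $a$th set. Then $DXD$ has rank at most $s$, and

$$\|DXD\|_2^2\le\sum_if_i^2\sum_{j+k=i+1}(jk)^{-1/2}\le4|f|^2 .$$

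Hence $\|DXD\|_1\le2\sqrt s|f|$. Blocks with a fixed value of $a-a'$ occupy disjoint rows and columns, so their trace norms add up to at most that of the whole matrix. The left matrices therefore contribute at most

$$C\sum_{a,a'}2^{-\max(a,a')/2}\|X_{aa'}\|_1=C\sum_{a,a'}2^{-|a-a'|/4}\|(DXD)_{aa'}\|_1\le C\sqrt s|f| .$$

The reversed matrices are treated in the same way. The last matrix has rank at most $s$, so it contributes at most $\sqrt s|f|$. $\square$

*The thresholded noise.* We claim that, for deterministic $u\ge4$ and with an absolute constant $c$ in the exponent,

$$E|F_u(\xi)-EF_u(Z)|\le C(\sqrt n\,e^{-cu^2}+\log n). \tag{A.14}$$

Fix $G\in\mathcal G$, with normalizing factor $\nu^{-1/2}$. It involves at most $3\nu$ coordinates, and sums over $i$ below refer to these. Let $F$ be its contribution to $F_u$. Let $N(x,y)\le3\nu$ count the singular values of $G(y)$ that are at least $x$.

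Up to the order of its columns, $G(y)$ is a submatrix of a circulant matrix of order at most $3\nu$. The singular values of this circulant are $\nu^{-1/2}$ times the moduli of the discrete Fourier coefficients of the coordinates involved. The Fuk–Nagaev inequality (Nagaev, 1979) states that independent centered variables $\zeta_i$ satisfy

$$P\Big(\Big|\sum\zeta_i\Big|\ge x\Big)\le C'x^{-4}\sum E\zeta_i^4+2\exp\Big(-c'x^2\Big/\sum E\zeta_i^2\Big),$$

with absolute constants. Apply it to the real and imaginary parts of each Fourier coefficient. If $y$ has independent centered coordinates, with variances at most $1$ and fourth moments at most $16\kappa$, we obtain

$$EN(x,y)\le C(\nu e^{-cx^2}+x^{-4}),\qquad E\sum_j\lambda_j^21\{\lambda_j\ge x\}\le C(\nu e^{-cx^2}+1) \tag{A.15}$$

for $x\ge1$. The second bound follows from the first by integration.

Next we show that

$$|\nabla F(y)|^2\le C\sum_j\lambda_j^21\{\lambda_j\ge u\},\qquad |\partial_i^kF(y)|\le CN(u,y)\nu^{-k/2}\quad(k=2,3). \tag{A.16}$$

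Write $F=\frac12\operatorname{tr}\varphi_u(X)$, where $X$ is the symmetric matrix with off-diagonal blocks $G(y)$ and $G(y)^T$. The first bound follows from $\|G(y)\|_2\le|y|$ and $|\varphi_u'(x)|\le C|x|1\{|x|\ge u\}$.

Fourier inversion of $\chi$ and (A.4) bound the $k$th derivative of $\operatorname{tr}\varphi_u(X)$ by $C\|E_1\|_1\|E_2\|\cdots\|E_k\|$, for $k=2,3$. Let $B=\partial_iX$, and let $\Pi$ be the spectral projection of $X$ on $(-u,u)$. Since $\varphi_u$ vanishes on that interval, $\operatorname{tr}\varphi_u$ is locally constant in the direction $\Pi B\Pi$. The matrix $B-\Pi B\Pi$ has rank at most $4N(u,y)$ and norm at most $2\nu^{-1/2}$. Multilinearity now gives the second bound. In particular $|\partial_i^2F|\le C$.

Changing one coordinate by at most $2\sqrt\nu$ moves each singular value by at most $2$. The remainder after the quadratic Taylor polynomial of $t\mapsto F(y+te_i)$ is thus at most

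$$C|t|^3\nu^{-3/2}N(u-2,y)+Ct^21\{|t|>\sqrt\nu\}.$$

Lindeberg replacement and (A.15) give

$$|EF(\xi)-EF(Z)|\le C(\sqrt\nu\,e^{-cu^2}+1).$$

Let $\bar\xi_i$ be $\xi_i1\{|\xi_i|\le\sqrt\nu\}$ minus its mean. Then

$$|\bar\xi_i|\le2\sqrt\nu,\qquad E|\xi_i-\bar\xi_i|\le2\kappa\nu^{-3/2},\qquad E(\xi_i-\bar\xi_i)^2\le\kappa/\nu .$$

Replace the $\xi_i$ by the $\bar\xi_i$ one at a time. Let $y$ be the intermediate vector with $y_i=0$. It is independent of $\xi_i$, and $E|\partial_iF(y)|\le C\sqrt\nu$. The change in $F$ is at most

$$|\xi_i-\bar\xi_i|\{|\partial_iF(y)|+C\sqrt\nu+C|\xi_i-\bar\xi_i|\},$$

which has mean at most $C/\nu$. Hence $E|F(\xi)-F(\bar\xi)|\le C$.

Finally put $N_i=N(u-2,\bar\xi^i)$, which is independent of $\bar\xi_i$. On the segment from $\bar\xi^i$ to $\bar\xi$ we have $|\partial_i^2F|\le CN_i/\nu$. The Efron–Stein argument after (A.5), with this bound in place of $\eta$, gives

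$$\operatorname{var}F(\bar\xi)\le CE|\nabla F(\bar\xi)|^2+C\nu^{-2}\sum_iEN_i^2\le C(\nu e^{-cu^2}+1).$$

These three estimates show that $E|F(\xi)-EF(Z)|\le C(\sqrt\nu e^{-cu^2}+1)$. There are $O(\log n)$ maps in $\mathcal G$, and $\sum\sqrt\nu=O(\sqrt n)$. This proves (A.14). $\square$

*Asymptotic mean squared error (Theorem 3.2).* For real $S$ and $a,U,V\ge0$,

$$|S-a^2|\le aU+V\quad\Longrightarrow\quad|\sqrt{S_+}-a|\le U+\sqrt V . \tag{A.17}$$

Indeed, $x=|\sqrt{S_+}-a|$ satisfies $x\max(a,x)\le aU+V$. We take $a=|f|$. Put $U_0=2|f^T\xi|/|f|$, with $U_0=0$ if $f=0$, so that $EU_0^2\le4$.

For $s>\sqrt n$, use $S=n\hat Q$, $U=U_0$ and $V=\big||\xi|^2-n\hat\sigma^2\big|$. Theorem 3.1 gives $EV\le Cn\psi_s\le C\rho_s$.

Let $s\le\sqrt n$. The function $u^2\chi(\cdot/u)$ has Lipschitz constant at most $Cu$. Mirsky's inequality states that $\sum_j|\lambda_j(X)-\lambda_j(X')|\le\|X-X'\|_1$. With (A.13), it gives, simultaneously for all $u>0$,

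$$\big|F_u(Y)-|f|^2-2f^T\xi-F_u(\xi)\big|\le Cu\sqrt s\,|f| .$$

So (A.17) applies with

$$U=U_0+C\hat u\sqrt s,\qquad V=|F_{\hat u}(\xi)-E_ZF_{\hat u}(\hat\sigma Z)| .$$

If $\hat\sigma=0$, we read $\hat u=0$ and $F_0(y)=|y|^2$. We have $EU^2\le Cs\tau^2\le C\rho_s$. Since $0\le F_u(y)\le|y|^2$, (A.7) gives $E[V1_{\Omega^c}]\le C$.

On $\Omega$, $\hat\sigma$ lies in a compact subinterval of $(0,\infty)$ that contains $1$ and depends only on $\varepsilon$. Thus $\hat u$ takes a bounded number of deterministic values $u$, all of order $\tau$. For $t$ in this interval and $\Lambda$ large, (A.15) gives

$$\Big|\frac d{dt}EF_u(tZ)\Big|\le C(ne^{-c\tau^2}+\log n).$$

Also $E|\hat\sigma-1|\le Cn^{-1/2}$ by Theorem 3.1. Summing (A.14) over the possible values of $\hat u$, we find

$$E[V1_\Omega]\le C(\sqrt n\,e^{-c\tau^2}+\log n),$$

where $c$ depends only on $\varepsilon$. For large $\Lambda$ this is at most $C(s+\log n)\le C\rho_s$. $\square$

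*Lower bounds (Theorem 3.3).* The vectors $(\cos\{\pi j(i-\frac12)/n\})_{i\le n}$, $0\le j<n$, are orthogonal, and each satisfies a recurrence of order two. Every combination of $k=\lfloor s/2\rfloor$ of them lies in $\mathcal X_s$. After a rotation, our model therefore contains the model $N(\vartheta,\sigma^2I_n)$, where $\vartheta$ has at most $k$ nonzero entries.

For that model Comminges et al. (2021) prove the following, with their rates written in an equivalent form. There is an absolute $c>0$ such that every estimator $T$ satisfies

$$\sup_{\vartheta,\sigma}P(|T/\sigma^2-1|\ge c\psi_k)\ge c,\qquad \sup_{\vartheta,\sigma}P\{(T-|\vartheta|)^2\ge c\sigma^2\rho_k\}\ge c .$$

As $\psi_k\asymp\psi_s$ and $\rho_k\asymp\rho_s$, the first and third bounds follow.

If $T$ estimates the SNR, then $q_n/(1+T)$ estimates $\sigma^2$. By (A.11) and (A.12),

$$\sup E\mathcal L(T)\ge c\psi_s-Cn^{-1/2}.$$

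Now take $f\equiv1$ with $\sigma^2=1$ or $\sigma^2=1+n^{-1/2}$. The Kullback–Leibler divergence is at most $1/4$, so $\sup E\mathcal L(T)\ge cn^{-1/2}$. A convex combination of these two inequalities gives the second bound.

For $s\ge n/2$ we have $\mathcal X_s=\mathbb R^n$. The prior $f\sim N(0,I_n)$ with $\sigma^2=1$ gives $Y$ the same law as $f=0$ with $\sigma^2=2$. Under this prior $Q\to1$ in probability. Hence all three risks are bounded away from zero. $\square$

*Detection (Corollary 3.4).* For $s\le\sqrt n$, reject when $n\hat a_s^2$ exceeds a large multiple of $\rho_s$. Theorem 3.2 and Markov's inequality control both errors. For $s>\sqrt n$, argue in the same way with $S=|Y|^2-n$ in (A.17), for which $EV\le\sqrt{\kappa n}$.

Conversely, consider testing zero against $k$-sparse Gaussian means with $|\vartheta|^2\ge ck\log(1+\sqrt n/k)$. For a small absolute $c$, the sum of the maximal error probabilities of every test exceeds $1/2$ (Baraud, 2002; Collier et al., 2017). The cosine submodel transfers this bound to $\mathcal X_s$. $\square$
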